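# Model-Free Continuation to All Nondegenerate Periodic Orbits, Including Isolas, in Certain Nonlinear Systems with a Single Actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control-based continuation requires a stabilizing controller, and it misses branches that are disconnected from the one on which it starts. This paper addresses both limitations with an output-feedback algorithm that uses no model, no bound on the state dimension, and no resets. Started from a stable orbit of a smooth, periodically forced system, the algorithm explores the entire connected set of forced periodic responses within prescribed input and output limits. This set must be compact, and its members stabilizable, detectable, and distinguishable. We then prove that, under an algebraic saturation condition, the regular forced responses of a single-input system form a path-connected, indeed weakly contractible, space. Consequently, for a generic damped structure with hardening cubic stiffness, one actuator and one collocated sensor suffice to approximate every nondegenerate periodic orbit in a compact convex parameter range, including those on isolas. The same holds for compact sets of orbits of stable linear systems with arbitrary smooth matched nonlinearities and measured state. The guarantees are asymptotic. The input and output limits and the number of harmonics must be sufficiently large, and a dither, the step size, and the disturbances sufficiently small, with thresholds that depend on the system.

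**Keywords:** Control-based continuation · Adaptive output feedback · Isolas · Convex integration

## 1 Introduction

Control-based continuation measures the periodic orbits of a physical system whether or not they are stable [1–3]. Feedback holds the experiment near a reference signal, and the reference is adjusted until the steady-state control input vanishes. The observed motion is then an orbit of the uncontrolled system.

Two difficulties separate this idea from a model-free determination of a bifurcation diagram. The first is to find feedback that remains stabilizing along the branch. The second is that following a branch does not reveal *isolas*, i.e., branches disconnected from it. Isolas are hard to reach in experiments [3], and locating them takes additional techniques even when a model is available [4].

Rigorous work has concentrated on the first difficulty. Li and Dankowicz [5] gave adaptive designs for matched nonlinearities of known structure and for unmodeled nonlinearities in scalar systems. They left open the multi-dimensional unmodeled case, and suggested designing the continuation algorithm jointly with the adaptive feedback. Rezaee and Renson [6] removed the need for persistent excitation and for a known stable linear part, assuming full actuation, a measured state, and known regressors. In a related setting, Berberich et al. [7] steer an unknown system along its equilibria using input-output data. They assume a bound on the order, persistent excitation in closed loop, and a nonsingularity condition that excludes folds.

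In this paper, we treat both difficulties by continuing in the space of all forced periodic responses, including those with nonzero control input. We show that one algorithm can explore a connected part of this space while continuing its own controller (Theorem 2). We show that the regular part of the space is connected for a class of systems that includes generic structures with cubic stiffness (Theorem 3). A small fixed dither supplies the required controllability and observability. Together, these facts give a guarantee of completeness for model-free continuation (Theorem 1).

Several ingredients have precedents. Updating a controller while tracking an orbit goes back to [8,9], iterated identification and redesign is the theme of [10], and closed-loop estimation of Floquet multipliers appears in [11]. Our redesign step uses the standard factorization approach to feedback [12]. Generating new control directions by large pulses comes from the controllability theory of Jurdjevic and Kupka [13] and Agrachev and Sarychev [14]. We apply it to families of exactly periodic solutions, in the spirit of convex integration [15]. The homotopy results for controlled paths and loops in [16,17] assume that the controlled vector fields alone are bracket generating, which a single field cannot be in dimension greater than one. The dither is an elementary counterpart of the universal inputs of [18,19] and of the roughness argument in [20].

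Section 2 defines the problem and states the main result. Section 3 presents and analyzes the algorithm. Sections 4 and 5 treat connectivity and the dither, and Section 6 proves the main result. Section 7 verifies its hypotheses for mechanical structures, and Section 8 concludes.

## 2 Problem formulation

### 2.1 Model class

Consider the system
$$
\dot x=f(t,x,p)+bu,\qquad y=h(x), \tag{1}
$$
with state $x\in\mathbb R^n$, adjustable parameters $p\in\mathbb R^d$, scalar input $u$, and $b\ne0$. The functions $f$ and $h$ are $C^\infty$, and time is scaled so that $f$ has period $1$ in $t$. The physical forcing period may depend on $p$. Subharmonics of a given order are covered by taking a multiple of it as the time unit. The parameter range of interest is a compact convex set $P$. None of $n$, $f$, $b$, or $h$ is known to the algorithm.

A *forced response* is a pair $(x(\cdot),p)$ such that $x$ is a $1$-periodic solution of (1) for some continuous $1$-periodic input $u$. It is a *periodic orbit* if $u\equiv0$. It is *regular* if the adjoint equation
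$$
\dot\lambda=-f_x(t,x(t),p)^{\mathsf T}\lambda \tag{2}
$$
has no nonzero $1$-periodic solution with $b^{\mathsf T}\lambda\equiv0$.

Let $\mathcal R$ be the set of regular forced responses with $p\in P$, with the topology of $C^1\times\mathbb R^d$. Let $\mathcal O$ be the closure of the set of periodic orbits in $\mathcal R$. Every nondegenerate orbit, i.e., one without the Floquet multiplier $1$, is regular. Thus $\mathcal O$ contains all such orbits and the folds and branch points that are their limits.

We use three structural conditions. Below, $\partial_e$ denotes the derivative with respect to $x$ in the direction $e$.

**(S) Saturation.** There are subspaces $\mathbb Rb=E_1\subset\dots\subset E_n=\mathbb R^n$, with $\dim E_j=j$, that have the following property. For $j<n$, let $\pi_j$ be the orthogonal projection onto $E_j^\perp$ and let $g_j$ be a unit vector in $E_{j+1}\cap E_j^\perp$. Then there are an integer $k\ge1$, vectors $e_\pm\in E_j$, and positive functions $\kappa_\pm$ such that
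$$
\pi_j\,\partial_{e_\pm}^kf(t,x,p)=\pm\kappa_\pm(p)\,g_j\quad\text{for all }(t,x,p). \tag{3}
$$
For odd $k$, one sign gives the other by reversing the vector.

**(O) Observability.** For each $p\in P$, consider the components of $h$ and their iterated derivatives along $X_0=\partial_t+f\cdot\partial_x$ and $X_1=b\cdot\partial_x$. At $t=0$, these functions separate the points of $\mathbb R^n$, and their $x$-gradients span $\mathbb R^n$ at every point.

**(B) Boundedness.** Forced responses with $p\in P$ and uniformly bounded inputs and outputs have uniformly bounded states.

Two classes are of particular interest. The first is the *matched* class
$$
f=A_0(p)x+b\,\phi(t,x,p),\qquad h(x)=x, \tag{4}
$$
where $A_0(p)$ is Hurwitz and $\phi$ is an arbitrary smooth function of period $1$ in $t$. This is the model form of [5], with the nonlinearity now entirely unmodeled.

The second consists of *structures with cubic stiffness*. In mass-normalized coordinates,
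$$
\dot q=T(p)\,r,\qquad \dot r=-T(p)\big(Dr+\nabla_qV(t,q,p)\big)+b_0u,\qquad y=b_0^{\mathsf T}q. \tag{5}
$$
Here $T(p)>0$ is the physical period, $b_0\neq0$, and the damping matrix $D$ is positive definite. The potential $V$ is a positive definite quartic form $V_4(q)$ plus a polynomial in $q$ of degree at most three. The coefficients of the latter are smooth in $(t,p)$ and periodic in $t$, so they include direct and parametric excitation.

We call (5) *irreducible* if no proper subspace containing $b_0$ is mapped into itself by $\nabla V_4$. Section 7 shows that irreducibility is generic and implies (S), (O), and (B).

### 2.2 The experiment

Let $\varphi_1,\varphi_2,\dots$ be the orthonormal trigonometric basis of $L^2(0,1)$. As a dither, take Weierstrass's continuous, nowhere differentiable function
$$
\sigma(t)=\sum_{j\ge0}2^{-j}\cos(2\pi\,13^jt).
$$
Fix an integer $M$ and an amplitude $\eta\ge0$. At the start of period $k$, the algorithm chooses a *command* $v_k=(p_k,c_k)\in\mathbb R^m$, where $m=d+M$. It sets $p=p_k$ and applies
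$$
u(k+t)=\sum_{i=1}^Mc_{k,i}\,\varphi_i(t)+\eta\,\sigma(t),\qquad 0\le t<1. \tag{6}
$$
It then receives the *record* $w_k=(v_k,y(k+\cdot))$, an element of the Hilbert space $\mathcal H=\mathbb R^m\times L^2$. With $x_k=x(k)$ and $\zeta_k=(x_k,v_k)$,
$$
x_{k+1}=F(\zeta_k),\qquad w_k=W(\zeta_k). \tag{7}
$$
The maps $F$ and $W$ are smooth on the open set where the solution exists for a full period.

The algorithm has a step size $\varepsilon$. In every period, we allow arbitrary additive disturbances of norm at most $\varepsilon^2$ in $x_{k+1}$ and in the output part of $w_k$. This also accommodates sufficiently fine sampling of $y$ and truncation of the series for $\sigma$.

Forced responses to inputs of the form (6) correspond to points of
$$
\mathcal M=\{\zeta=(x,v):F(\zeta)=x\}.
$$
At such a point, write $A=F_x$ and $B=F_v$. We call $\zeta$ *stabilizable* if the discrete-time pair $(A,B)$ is stabilizable, and *detectable* if $(W_x,A)$ is detectable.

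The experimenter limits the exploration by a closed *window* $\Omega\subset\mathcal H$. For $N\le M$, let
$$
\Omega_N=\{(p,c,y):p\in P,\ |c|\le N,\ c_i=0\text{ for }i>N,\ \|y\|_\infty\le N\}.
$$
Constants in $O(\cdot)$ may depend on the system, $\Omega$, $M$, and $\eta$. They do not depend on $\varepsilon$, the disturbances, or the number of steps taken.

### 2.3 Control objectives

We seek to visit every periodic orbit in a single run without losing control of the experiment. We say that the algorithm *measures* $\zeta\in\mathcal M$ if it stores a record within $O(\varepsilon^2)$ of $W(\zeta)$, while holding the system within $O(\varepsilon^2)$ of $\zeta$ with a controller that stabilizes $\zeta$ exponentially.

**Theorem 1.** *Suppose that (1) satisfies (S), (O), and (B), or has the form (4). Let $x(0)$ lie in the basin of attraction of an exponentially stable periodic orbit $\gamma_0$ with parameter $p_0\in P$. Let $\mathcal K\subset\mathcal O$ be compact and let $\delta>0$. Take $N$ sufficiently large and $\eta>0$ sufficiently small, then $M$ sufficiently large, and then $\varepsilon$ sufficiently small.*

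*For all admissible disturbances, the algorithm of Section 3.1, with window $\Omega_N$ and initial command $(p_0,0)$, has the following properties.*

1. *It terminates after $O(\varepsilon^{-m}\log^2(1/\varepsilon))$ periods, and each stored record measures a forced response.*
2. *After the initial settling phase, the system stays within $O(\varepsilon)$ of the measured responses, and all records stay within $O(\varepsilon)$ of the window.*
3. *For every $\gamma\in\mathcal K$, some measured response has $\|u\|_\infty\le\delta$ and lies within $\delta$ of $\gamma$, both in $p$ and uniformly in $x(t)$.*

*For an irreducible structure (5), the structural conditions hold and one may take $\mathcal K=\mathcal O$.*

The orbits in $\mathcal K$ need not be connected to $\gamma_0$ by periodic orbits, and the algorithm receives no information about their location.

## 3 Adaptive control strategy

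This section uses only the smoothness of (7).

### 3.1 Control design

Let $\Pi:\mathcal H\to\mathbb R^m$ extract the command from a record. A *controller* is a polynomial $K(z)=\Pi-\sum_{j=1}^{\ell}K_jz^j$ with bounded linear maps $K_j:\mathcal H\to\mathbb R^m$. Given a reference $\bar w\in\mathcal H$ and a probing signal $a_k$, it defines the feedback law
$$
v_k=\Pi\bar w+\sum_{j=1}^{\ell}K_j(w_{k-j}-\bar w)+a_k. \tag{8}
$$
The closed loop has the finite-dimensional state $(x_k,\zeta_{k-1},\dots,\zeta_{k-\ell})$. When $\bar w=W(\zeta)$ and $a=0$, a point $\zeta\in\mathcal M$ gives an equilibrium. We say that $K$ *stabilizes* $\zeta$ if the linearization there has spectral radius less than one.

Fix an enumeration $K^{(1)}=\Pi,K^{(2)},\dots$ of the controllers whose coefficients $K_j$ have finitely many nonzero entries, all rational, in the coordinate and trigonometric bases. This library is independent of the system. For a power series $G=\sum G_jz^j$, write $\|G\|=\sum\|G_j\|$.

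Let $L=\lceil\log^2(1/\varepsilon)\rceil$. To *settle* means to run (8) for $L$ periods with $a=0$. The algorithm first holds the initial command for $L$ periods. It stores the last record $\bar w$ and calls $\mathrm{Visit}(\bar w,K^{(1)})$, where $\mathrm{Visit}(\bar w,K)$ consists of three steps.

1. **Probe.** Use the reference $\bar w$ and the controller $K$. For $i=1,\dots,m$, let $a$ equal $\varepsilon$ times the $i$th coordinate vector for one period, and zero for the next $L-1$ periods. Subtract $\bar w$ from these $L$ records and divide by $\varepsilon$. The results are the coefficients of the $i$th column of a polynomial $\tilde G(z)$.

2. **Redesign.** Find the least integer $\nu$ for which there are an index $i\le\nu$ and an $m\times m$ matrix polynomial $Q$ of degree less than $L$ with
$$
\|\tilde GQ\|\le\nu,\qquad \|K^{(i)}\tilde GQ-I\|\le\tfrac14. \tag{9}
$$
Set $K'=K^{(i)}$ for such an index.

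3. **Step.** Choose an orthonormal basis $\tau_1,\dots,\tau_m$ of the range of $\tilde G(1)$. For each $\tau\in\{\pm\tau_1,\dots,\pm\tau_m\}$, do the following.
   - Settle with reference $\bar w+\varepsilon\tau$ and controller $K'$, and let $w'$ be the last record.
   - If $\operatorname{dist}(w',\Omega)\le\sqrt m\,\varepsilon$ and $w'$ is at least $\varepsilon/(4\sqrt m)$ from every stored record, store $w'$ and call $\mathrm{Visit}(w',K')$.
   - In either case, settle with reference $\bar w$ and controller $K'$.

For fixed $i$ and $\nu$, (9) is a convex feasibility problem. Minimizing $\nu$ will keep the gains and stability margins uniform over arbitrarily many redesigns.

**Theorem 2.** *Let $\Omega$ be closed. Let $\zeta^0=(x^0,v^0)\in\mathcal M\cap W^{-1}(\Omega)$ be exponentially stable under the constant initial command $v^0$, with $x(0)$ in its basin. Let $\mathcal C$ be the connected component of $\zeta^0$ in $\mathcal M\cap W^{-1}(\Omega)$. Suppose that $\mathcal C$ is compact, that its points are stabilizable and detectable, and that $W$ is injective on $\mathcal C$.*

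*Then, for sufficiently small $\varepsilon$ and all admissible disturbances, properties 1 and 2 of Theorem 1 hold, and every point of $\mathcal C$ lies within $O(\varepsilon)$ of a measured response.*

For example, take $\eta=0$ and $\Omega=\{p\in P,\ c=0\}$. Under these hypotheses, the algorithm traces a whole connected component of the bifurcation diagram, through folds and branch points, with control input $O(\varepsilon)$.

### 3.2 Stabilizing controllers

Let $G^K_\zeta(z)$ be the impulse response from $a$ to $w$ of the closed loop linearized at $\zeta$, regarded as a formal power series. By (8), $KG_\zeta^K=I$.

The series $G^K_\zeta$ is the open-loop impulse response multiplied on the right by $\Pi G^K_\zeta$, whose constant term is $I$. For another controller $K'$, it follows that $G^{K'}_\zeta=G^K_\zeta Q$ for an invertible series $Q$. Multiplying by $K$ and by $K'$ identifies $Q$ and gives
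$$
G^{K'}_\zeta=G^K_\zeta\,\big(KG^{K'}_\zeta\big)=G^K_\zeta\,\big(K'G^K_\zeta\big)^{-1}. \tag{10}
$$

**Lemma 1.** *Let $\zeta$ be stabilizable and detectable. Then some $K^{(i)}$ stabilizes $\zeta$. Moreover, every controller $K$ with $\|G_\zeta^K\|<\infty$ stabilizes $\zeta$.*

*Proof.* Write the linearized system as $\xi_{k+1}=A\xi_k+Bv_k$, $w_k=W_x\xi_k+W_vv_k$. Choose $\Lambda$ and $\Theta$ so that $A+B\Lambda$ and $\hat A=A+\Theta W_x$ are stable. Since
$$
\xi_{k+1}=\hat A\xi_k+(B+\Theta W_v)\Pi w_k-\Theta w_k,
$$
the vector $\xi_k-\hat A^\ell\xi_{k-\ell}$ is a fixed linear function of the last $\ell$ records for $k\ge\ell$. Let $v_k$ be $\Lambda$ times this function. Then
$$
\xi_{k+1}=(A+B\Lambda)\xi_k-B\Lambda\hat A^\ell\xi_{k-\ell},
$$
which is stable for large $\ell$ by the small-gain theorem. A sufficiently close library element is also stabilizing.

For the second claim, view the closed loop as a system with input $a$ and output $w$. It is stabilizable, because $a$ can replace the feedback by $v=\Lambda\xi$ and the delay registers are nilpotent. It is also detectable. Indeed, consider an eigenvector with eigenvalue $|\mu|\ge1$ and zero output. It has $v=0$, $A\xi=\mu\xi$, and $W_x\xi=0$. Hence $\xi=0$, and then the registers vanish too. A stabilizable and detectable finite-dimensional system with a summable impulse response is stable. ∎

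### 3.3 Convergence analysis

We now prove Theorem 2.

**Geometry.** Stabilizability and detectability persist near $\mathcal C$. The former makes $[A-I,\ B]$ surjective, so $\mathcal M$ is there an $m$-dimensional manifold. The latter makes $W|_{\mathcal M}$ an immersion. Being injective on the compact set $\mathcal C$, this map embeds a neighborhood of $\mathcal C$ in $\mathcal M$.

A compact component of a locally compact Hausdorff space has arbitrarily small neighborhoods that are both compact and open. We may therefore choose a bounded open set $U\supset\mathcal C$ in $\mathbb R^{n+m}$ such that

- $\mathcal N=\mathcal M\cap\overline U$ is a compact subset of the embedded neighborhood, and
- $\partial U$ does not meet $\mathcal M\cap W^{-1}(\Omega)$.

On $\mathcal N$, the map $W$ is bi-Lipschitz. By compactness, points $\zeta\in\mathcal N$ with $\operatorname{dist}(W(\zeta),\Omega)=O(\varepsilon)$ stay a fixed distance from $\partial U$. All points of $\mathcal M$ within $O(\varepsilon)$ of such a point therefore belong to $\mathcal N$.

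**Uniform stability.** By Lemma 1 and compactness, there is an integer $\nu_0$ such that every $\zeta\in\mathcal N$ has an index $i\le\nu_0$ with $\|G^{K^{(i)}}_\zeta\|\le\nu_0-1$. Pad the first $\nu_0$ controllers with zeros to a common memory $\ell\geq1$, and set
$$
\mathcal P=\big\{(\zeta,K^{(i)}):\zeta\in\mathcal N,\ i\le\nu_0,\ \|G^{K^{(i)}}_\zeta\|\le2\nu_0+2\big\}\cup\{(\zeta^0,K^{(1)})\}.
$$
The norm is a sum of nonnegative continuous functions of $\zeta$, hence lower semicontinuous. Thus $\mathcal P$ is compact. By Lemma 1, all its pairs are stable. So are the pairs in the compact set $\mathcal P'$ obtained by allowing $\zeta$ to move a sufficiently small fixed distance within $\mathcal N$. On $\mathcal P'$, the exponential stability is uniform.

Let $(\zeta,K)\in\mathcal P'$ and $\bar w-W(\zeta)=O(\varepsilon)$. Replacing the reference $W(\zeta)$ by $\bar w$ amounts to applying the constant signal $a=K(1)(\bar w-W(\zeta))$. By the implicit function theorem, the undisturbed closed loop has an equilibrium $\zeta'\in\mathcal M$ with $|\zeta'-\zeta|=O(\|\bar w-W(\zeta)\|)$ and
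$$
W(\zeta')=W(\zeta)+G^K_\zeta(1)K(1)\big(\bar w-W(\zeta)\big)+O(\varepsilon^2). \tag{11}
$$
Let $d_k$ be the distance of the disturbed closed-loop state from this equilibrium. If $d_0$ is below a fixed threshold, variation of constants gives
$$
d_k\le C(\rho^kd_0+\varepsilon^2), \tag{12}
$$
with $C$ and $\rho<1$ uniform on $\mathcal P'$.

Since $\rho^L=o(\varepsilon)$, settling from a distance $O(\varepsilon)$ ends within $2C\varepsilon^2$ of an exact forced response. This bound does not depend on earlier errors, so errors do not accumulate.

**Induction over calls.** We claim that each call $\mathrm{Visit}(\bar w,K)$ begins with a point $\zeta$ such that

- $(\zeta,K)\in\mathcal P'$,
- the closed-loop state is within $2C\varepsilon^2$ of $\zeta$, and hence $\bar w-W(\zeta)=O(\varepsilon^2)$, and
- $\operatorname{dist}(\bar w,\Omega)\le\sqrt m\,\varepsilon$.

For the first call, take $\zeta=\zeta^0$. The system enters the region where (12) applies after a bounded number of periods, so the claim holds. Now assume it for a given call, and write $G=G^K_\zeta$.

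During a probe, the deviation from $\zeta$ is $O(\varepsilon)$. It obeys the linearized equations up to forcing of size $O(\varepsilon^2)$, due to disturbances, the error in the reference, and quadratic terms. Each probe starts and ends within $O(\varepsilon^2)$ of $\zeta$. Thus $\tilde G_j-G_j=O(\varepsilon)$ for $j<L$, and
$$
\|\tilde G-G\|=O(\varepsilon L)=o(1). \tag{13}
$$

Choose $i\le\nu_0$ with $\|G_\zeta^{K^{(i)}}\|\le\nu_0-1$, and let $Q$ be the truncation of $KG_\zeta^{K^{(i)}}$ to degree less than $L$. By (10), (13), and uniform exponential decay, $\tilde GQ=G^{K^{(i)}}_\zeta+o(1)$. Hence (9) is feasible with $\nu=\nu_0$, and the selected $\nu$ is at most $\nu_0$.

Now let $(K',Q)$ be the selected pair. The identity $Q=KGQ$ gives
$$
\|Q\|\le\|K\|\big(\nu_0+o(1)\|Q\|\big),
$$
so $\|Q\|=O(1)$. Consequently, $\|GQ\|\le\nu_0+1$ and $\|K'GQ-I\|\le\frac12$. By (10) and a Neumann series,
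$$
\|G^{K'}_\zeta\|=\|GQ\,(K'GQ)^{-1}\|\le2\nu_0+2.
$$
Thus $(\zeta,K')\in\mathcal P$.

Let $\mathcal T$ be the tangent space of $W(\mathcal M)$ at $W(\zeta)$, taken along the embedded neighborhood. The steady-state gains $G(1)$ and $G_\zeta^{K'}(1)$ map into $\mathcal T$ and have the bounded left inverses $K(1)$ and $K'(1)$. Both therefore have range $\mathcal T$, and $G_\zeta^{K'}(1)K'(1)$ is the identity on $\mathcal T$. By (13), the range of $\tilde G(1)$ is $m$-dimensional and makes an angle $o(1)$ with $\mathcal T$. It follows from (11) and (12) that the step in direction $\tau$ ends within $2C\varepsilon^2$ of some $\zeta'\in\mathcal M$, with
$$
w'=\bar w+\varepsilon\tau+o(\varepsilon). \tag{14}
$$
Since $\zeta'-\zeta=O(\varepsilon)$, we have $\zeta'\in\mathcal N$ and $(\zeta',K')\in\mathcal P'$. The claim therefore holds for any recursive call. That call ends by settling within $O(\varepsilon^2)$ of $\zeta'$, so the return to $\zeta$ is again covered by (12). This completes the induction and proves property 2.

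**Termination.** The stored records are separated by $\varepsilon/(4\sqrt m)$. The corresponding points of $\mathcal N$ are thus separated by a fixed multiple of $\varepsilon$, and there are $O(\varepsilon^{-m})$ of them. Each accounts for $5mL$ periods. This proves property 1.

**Coverage.** For $\zeta^*\in\mathcal C$, let $\Delta(\zeta^*)$ be the distance from $W(\zeta^*)$ to the final set of stored records. Suppose that $\Delta(\zeta^*)=\sqrt m\,\varepsilon$, attained at a record $\bar w$ that measures $\zeta$.

Then $\zeta^*-\zeta=O(\varepsilon)$, so $W(\zeta^*)-\bar w$ is within $o(\varepsilon)$ of the span of the $\tau_i$. Its inner product with one of the directions $\pm\tau_i$ is therefore at least $\varepsilon-o(\varepsilon)$. By (14), the corresponding record satisfies
$$
\|W(\zeta^*)-w'\|\le\big(\sqrt{m-1}+o(1)\big)\varepsilon.
$$
Because $W(\zeta^*)\in\Omega$, this record passes the window test. It is either stored or within $\varepsilon/(4\sqrt m)$ of a stored record. This contradicts the value of $\Delta(\zeta^*)$, since $\sqrt{m-1}+1/(4\sqrt m)<\sqrt m$.

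The continuous function $\Delta$ thus omits the value $\sqrt m\,\varepsilon$ on the connected set $\mathcal C$. As $\Delta(\zeta^0)=O(\varepsilon^2)$, we have $\Delta<\sqrt m\,\varepsilon$ throughout $\mathcal C$. The bi-Lipschitz property of $W$ completes the proof. ∎

## 4 Connectivity of the forced responses

It remains to determine which orbits belong to the explored component. The next result shows that, under (S), isolas are joined to the main branch once general periodic inputs are admitted.

**Theorem 3.** *Assume (S). For every compact $\mathcal K\subset\mathcal R$ and every $\gamma_0\in\mathcal R$, there is a continuous map $\Gamma:\mathcal K\times[0,1]\to\mathcal R$ with $\Gamma(\gamma,0)=\gamma_0$ and $\Gamma(\gamma,1)=\gamma$. In particular, $\mathcal R$ is path-connected and all its homotopy groups vanish.*

*Proof.* Let $\mathcal R_j$ consist of the pairs $(x(\cdot),p)$, with $x$ a $1$-periodic $C^1$ function and $p\in P$, such that

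- $\dot x-f(t,x,p)\in E_j$ for all $t$, and
- no nonzero $1$-periodic solution of (2) is orthogonal to $E_j$ for all $t$.

Then $\mathcal R=\mathcal R_1\subset\dots\subset\mathcal R_n$, and $\mathcal R_n$ is the convex set of all pairs.

Put $\Sigma=\mathcal K\times[0,1]$ and $\Sigma_0=\mathcal K\times\{0,1\}$. Linear interpolation gives a homotopy in $\mathcal R_n$. By downward induction, it suffices to prove the following claim: a continuous map $s\mapsto(x_s,p_s)$ from $\Sigma$ to $\mathcal R_{j+1}$ that sends $\Sigma_0$ into $\mathcal R_j$ can be replaced by a continuous map into $\mathcal R_j$ with the same values on $\Sigma_0$.

Write $E=E_j$, $\pi=\pi_j$, and $g=g_j$, and suppress the argument $p_s$. Define the continuous function $\alpha_s(t)$ by
$$
\pi\big(\dot x_s-f(t,x_s)\big)=\alpha_s(t)\,g.
$$
It vanishes for $s\in\Sigma_0$. We shall produce this fictitious input by pulses within $E$, and restore periodicity by a finite-dimensional correction.

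**Step 1: Corrections.** Let $z^0\in E^\perp$, and let $\vartheta(t)\in E$ and $\beta(t)\in\mathbb R$ be smooth and periodic. Consider the linear map $(z^0,\vartheta,\beta)\mapsto z(1)-z^0$, where
$$
\dot z=\pi f_x(t,x_s)(z+\vartheta)+\beta g,\qquad z(0)=z^0.
$$
This map is onto $E^\perp$. To see this, let $\lambda_1\in E^\perp$ be orthogonal to its range, and solve $\dot\lambda=-\pi f_x^{\mathsf T}\lambda$ with $\lambda(1)=\lambda_1$. Then
$$
0=(\lambda(0)-\lambda_1)^{\mathsf T}z^0+\int_0^1\lambda^{\mathsf T}(f_x\vartheta+\beta g)\,dt.
$$
Varying $z^0$ and $\vartheta$ shows that $\lambda$ is periodic and that $f_x^{\mathsf T}\lambda\perp E$. Hence $\lambda$ solves (2) and is orthogonal to $E_j$. Varying $\beta$ gives $\lambda\perp E_{j+1}$, so $\lambda=0$. For $s\in\Sigma_0$, the last step is unnecessary, and the map is onto even with $\beta=0$.

Surjectivity on a finite-dimensional subspace persists for nearby $s$, and convex combinations of right inverses are right inverses. A partition of unity therefore gives right inverses
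$$
E^\perp\ni\theta\mapsto(z^0_s\theta,\ \vartheta_s\theta,\ \beta_s\theta)
$$
that are continuous in $s$, take values in a fixed finite-dimensional space, and have $\beta_s=0$ near $\Sigma_0$.

Let $\Phi_s(\theta)=z(1)-z(0)$ for the nonlinear problem
$$
\dot z=\pi\big[f(t,x_s+z+\vartheta_s\theta)-f(t,x_s)\big]+(\beta_s\theta)\,g,\qquad z(0)=z_s^0\theta. \tag{15}
$$
Then $\Phi_s(0)=0$ and $\Phi_s'(0)=I$. Put $\chi(s)=\operatorname{dist}(s,\Sigma_0)$. Choose $\varrho>0$ so that, for all $s$ and $|\theta|\le\varrho$, the solution exists on $[0,1]$ and
$$
\|\Phi_s'(\theta)-I\|\le\tfrac14,\qquad \|\beta_s\theta\|_\infty\le\tfrac12\chi(s).
$$

**Step 2: Pulses.** Define
$$
a_+=\max(\alpha_s,0)+\chi(s)+\beta_s\theta,\qquad a_-=\max(-\alpha_s,0)+\chi(s).
$$
These functions are nonnegative, vanish on $\Sigma_0$, and satisfy $a_+-a_-=\alpha_s+\beta_s\theta$. Wherever $a_+$ depends on $\theta$, it is uniformly bounded away from zero. Each positive power of $a_\pm$ therefore has a bounded $\theta$-derivative.

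Take $k$, $e_\pm$, and $\kappa_\pm$ from (3). For a large integer $J$, choose smooth functions $\psi_\pm$ with disjoint supports in $(0,1)$, each of length at most $2J^{-k}$, such that
$$
0\le\psi_\pm\le J,\qquad\int_0^1\psi_\pm^k\,dt=1.
$$
Then $\int_0^1\psi_\pm^i\,dt\le2/J$ for $1\le i<k$. Extend $\psi_\pm$ periodically, write $t_J=\lfloor Jt\rfloor/J$, and set
$$
\Psi(t)=\sum_\pm\left(\frac{k!\,a_\pm(t_J)}{\kappa_\pm(p_s)}\right)^{1/k}\psi_\pm(Jt)\,e_\pm.
$$
This function is smooth, periodic, and $E$-valued. It depends continuously on $(s,\theta)$ in $C^1$.

We seek the new response in the form
$$
x=x_s+z+\vartheta_s\theta+\Psi,\qquad z(t)\in E^\perp,\qquad z(0)=z^0_s\theta. \tag{16}
$$
By (3), the Taylor expansion of $\pi f$ along $e_\pm$ terminates at order $k$. The condition $\pi(\dot x-f(t,x))=0$ is therefore equation (15) with $\omega(t)g+R(t,z,\theta)$ added to its right-hand side. Here
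$$
\omega(t)=\sum_\pm\pm\big[a_\pm(t_J)\,\psi_\pm(Jt)^k-a_\pm(t)\big],
$$
and $R$ collects the Taylor terms of orders $1,\dots,k-1$.

For bounded $z$, the term $R$ and its first derivatives in $(z,\theta)$ are bounded by a function of $t$ with integral $O(1/J)$. The primitive $\int_0^t\omega$ and its $\theta$-derivative tend uniformly to zero, by convergence of Riemann sums of uniformly continuous functions. Substitute $z=\hat z+g\int_0^t\omega$, and apply Gronwall's inequality to the resulting equation and its variational equation. The new return defect $\Phi^J_s(\theta)=z(1)-z(0)$ then converges to $\Phi_s$ in $C^1(|\theta|\le\varrho)$, uniformly in $s$.

**Step 3: Closing the loops.** Fix $J$ so large that $\|(\Phi_s^J)'-I\|\le\frac12$ and $|\Phi_s^J(0)|\le\varrho/2$ for all $s$. The map $\theta\mapsto\theta-\Phi^J_s(\theta)$ is then a contraction of the ball $|\theta|\le\varrho$. Hence $\Phi^J_s$ has a unique zero $\theta(s)$, which is continuous in $s$.

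With $\theta=\theta(s)$, (16) is a continuous family of periodic $C^1$ functions with $\dot x-f\in E$. On $\Sigma_0$, the pulses vanish and $\theta(s)=0$, so $x=x_s$.

Finally, let $\lambda\perp E$ be a periodic solution of (2) along the new $x$. The derivative $\xi$ of (16) with respect to $\theta$ satisfies $\pi(\dot\xi-f_x\xi)=0$, so $\lambda^{\mathsf T}\xi$ is constant. Thus
$$
0=\lambda(0)^{\mathsf T}\big(\xi(1)-\xi(0)\big)=\lambda(0)^{\mathsf T}(\Phi^J_s)'(\theta(s)).
$$
The last derivative is invertible on $E^\perp$, so $\lambda=0$. The new family lies in $\mathcal R_j$. ∎

Linear controllability of every response would not suffice in place of (S). Consider
$$
\dot x_1=-x_1+u,\qquad \dot x_2=x_2-x_2^3+\tfrac14\tanh x_1.
$$
Every linearization is controllable. However, each of the lines $x_2=\pm1/\sqrt3$ is crossed in one direction only, so no forced response touches them. The three equilibria therefore lie in different components of $\mathcal R$.

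## 5 Excitation by a rough dither

Theorem 2 requires stabilizability and detectability throughout the explored set, which cannot be checked beforehand. The dither in (6) guarantees them.

**Lemma 2.** *Let $x$ solve (1) on $[0,1]$ with $p\in P$, for a continuous input $u$ that is not $C^1$ on any interval.*

*(a) Under (S), a solution of (2) with $b^{\mathsf T}\lambda\equiv0$ vanishes identically.*

*(b) Under (O), no other solution with the same $p$ and $u$ has the same output on $[0,1]$. Also, no nonzero solution of $\dot\xi=f_x\xi$ has $h_x\xi\equiv0$.*

*Proof.* We use one observation. If $\alpha,\beta\in C^1[0,1]$ and $\alpha+u\beta\equiv0$, then $\alpha\equiv\beta\equiv0$. Otherwise, $u=-\alpha/\beta$ would be $C^1$ on an interval.

(a) Let $\mathcal I$ be the set of smooth vector fields $Y(t,x)\in\mathbb R^n$ with $\lambda(t)^{\mathsf T}Y(t,x(t))\equiv0$. Since
$$
\frac{d}{dt}\lambda^{\mathsf T}Y=\lambda^{\mathsf T}[X_0,Y]+u\,\lambda^{\mathsf T}[b,Y],
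$$
the observation shows that $\mathcal I$ is closed under brackets with $X_0$ and $b$.

Call $Z$ *good* if $Z\in\mathcal I$ and $[Z,\mathcal I]\subset\mathcal I$. The field $b$ is good. By the Jacobi identity, good fields are closed under brackets with each other and with $X_0$. They are also closed under sums and multiplication by smooth functions, because $[aZ,Y]=a[Z,Y]-(Ya)Z$.

Suppose that all constant fields in $E_j$ are good. Then so is $(\operatorname{ad}e_+)^kX_0=\partial^k_{e_+}f$. By (3), this field differs from $\kappa_+g_j$ by an $E_j$-valued field, so $g_j$ is good. By induction, $\mathcal I$ contains all constant fields, and $\lambda\equiv0$.

(b) If a smooth function $\phi(t,x)$ takes equal values along two solutions, then differentiation and the observation show that $X_0\phi$ and $X_1\phi$ do too. Similarly,
$$
\frac{d}{dt}(\phi_x\xi)=(X_0\phi)_x\xi+u\,(X_1\phi)_x\xi,
$$
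so $\phi_x\xi\equiv0$ implies the same identity for $X_0\phi$ and $X_1\phi$. Start from the components of $h$, iterate, and apply (O) at $t=0$. ∎

## 6 Control-based continuation

We now prove Theorem 1, apart from its last sentence.

**The matched class.** For (4), an adjoint solution with $b^{\mathsf T}\lambda\equiv0$ satisfies $\dot\lambda=-A_0^{\mathsf T}\lambda$. If it is nonzero and $\lambda(0)=\mu\lambda(1)$, then $\mu$ is an eigenvalue of $e^{A_0}$, so $|\mu|<1$. In particular, all forced responses are regular.

Each continuous periodic function $\tilde u$ determines a unique periodic solution of $\dot x=A_0(p)x+b\tilde u$. This is a forced response with $u=\tilde u-\phi$, and all forced responses arise in this way. Thus $\mathcal R$ is a continuous image of a convex set and is path-connected. Conditions (O) and (B) hold because $h(x)=x$.

**Paths inside the window.** Choose finitely many regular periodic orbits such that each member of $\mathcal K$ is within $\delta/3$ of one of them. It suffices to treat one such orbit $\gamma$. By Theorem 3 or the preceding paragraph, there is a path $(x_s,p_s)$ in $\mathcal R$, $0\le s\le1$, from $\gamma_0$ to $\gamma$. Its inputs $u_s$ depend continuously on $s$, and $u_0=u_1=0$.

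Let $\hat F(x,p,u)$ be the time-one map, which is smooth for $u\in L^2$ where it is defined. By the adjoint equation, regularity means that
$$
(\xi,\tilde u)\mapsto(\hat F_x-I)\xi+\hat F_u\tilde u
$$
is onto along the path. By density, trigonometric polynomials $\tilde u$ suffice. At $s=0$, the map is onto with $\tilde u=0$. As in Section 4, choose continuous right inverses $\theta\mapsto(\xi_s\theta,\tilde u_s\theta)$, with $\tilde u_s\theta$ of bounded degree and $\tilde u_0=0$.

Let $S_N$ be the orthogonal projection onto the span of $\varphi_1,\dots,\varphi_N$, and consider
$$
\theta\mapsto\hat F\big(x_s(0)+\xi_s\theta,\ p_s,\ S_Nu_s+\tilde u_s\theta+\eta\sigma\big)-x_s(0)-\xi_s\theta.
$$
We have $S_Nu_s\to u_s$ in $L^2$, uniformly in $s$. As $N\to\infty$ and $\eta\to0$, these maps therefore converge in $C^1$ near $\theta=0$, uniformly in $s$. The limit maps have value $0$ and derivative $I$ at the origin. The contraction argument of Section 4 gives a continuous family of zeros $\theta(s)$ with $\max_s|\theta(s)|\to0$.

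The resulting responses have bounded outputs and $L^2$-bounded inputs. For large $N$, they form a path in
$$
\mathcal Z=\mathcal M\cap W^{-1}(\Omega_N).
$$
At $s=0$, the command is $(p_0,0)$ and the response $\zeta^0$ is the perturbation of $\gamma_0$ by the input $\eta\sigma$. For small $\eta$, it is exponentially stable and its basin contains $x(0)$.

At $s=1$, the input is $\tilde u_1\theta(1)+\eta\sigma$, which tends uniformly to zero. For large $N$ and small $\eta$, the component of $\zeta^0$ in $\mathcal Z$ thus contains a response within $\delta/3$ of $\gamma$ with $\|u\|_\infty\le\delta/3$.

**The hypotheses of Theorem 2.** Fix such $N$ and $\eta>0$. The set $\mathcal Z$ is compact by (B), and it does not depend on $M\ge N$. By Lemma 2(b), its points are detectable and $W$ is injective on it.

At a point of $\mathcal Z$, let $\lambda_1$ be a left eigenvector of $A$ with eigenvalue $|\mu|\ge1$. Let $\lambda$ solve (2) with $\lambda(1)=\lambda_1$, so that $\lambda(0)=\mu\lambda(1)$. Then $b^{\mathsf T}\lambda\not\equiv0$, by Lemma 2(a) applied to real and imaginary parts, or by the argument above for (4). Moreover,
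$$
\lambda_1^{\mathsf T}\frac{\partial F}{\partial c_i}=\int_0^1b^{\mathsf T}\lambda(t)\,\varphi_i(t)\,dt.
$$
The eigenspaces are finite-dimensional, so the point is stabilizable for all large $M$. Since stabilizability is open and $\mathcal Z$ is compact, one threshold for $M$ serves all of $\mathcal Z$.

Theorem 2 now gives properties 1 and 2. It also gives a measured response within $O(\varepsilon)$ of the endpoint of each path, which proves property 3. ∎

## 7 Structures with unmodeled cubic stiffness

The following result completes the proof of Theorem 1.

**Proposition 1.** *An irreducible structure (5) satisfies (S), (O), and (B), and its set $\mathcal O$ is compact. For each $b_0\ne0$, irreducibility holds on an open dense set of quartic forms $V_4$.*

*Proof.* **Saturation.** Extend a chain satisfying (3) as far as possible, and let $E$ be its last member. If $(0,e)\in E$, then
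$$
\partial_{(0,e)}f=T\,(e,-De),\qquad \partial^3_{(e,-De)}f=-6T\,\big(0,\nabla V_4(e)\big).
$$
Both orders are odd. Maximality therefore gives first $(e,-De)\in E$ and then $(0,\nabla V_4(e))\in E$. The subspace $\{e:(0,e)\in E\}$ contains $b_0$ and is invariant under $\nabla V_4$, so it is the whole space. Hence $E=\mathbb R^n$.

**Observability.** Fix $p$ and append to (5) the equations
$$
\dot{\tilde q}=T\tilde r,\qquad \dot{\tilde r}=-T(D\tilde r+R).
$$
For the difference of two solutions, take $R=\nabla V(q+\tilde q)-\nabla V(q)$. For a variation, take $R=\nabla^2V(q)\tilde q$. In both cases, $R$ has degree at most two in $q$, with quadratic part $\nabla^2V_4(q)\tilde q$. Let $X_0$ and $X_1=b_0\cdot\partial_r$ now denote the vector fields of the extended system.

Suppose that $b_0^{\mathsf T}\tilde q$ and all its iterated derivatives along $X_0$ and $X_1$ vanish at some point. To prove (O), we must show that $\tilde q=\tilde r=0$ there. Let $\mathcal J$ be the linear space of smooth functions that vanish at this point together with all their iterated derivatives along $X_0$ and $X_1$. The vector fields that preserve $\mathcal J$ form a Lie algebra containing $X_0$ and $X_1$.

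Let $\mathcal V$ be the subspace of vectors $e$ such that $e\cdot\partial_r$ preserves $\mathcal J$ and $e^{\mathsf T}\tilde q\in\mathcal J$. It contains $b_0$. For $e\in\mathcal V$, the field
$$
Y=T^{-1}[e\cdot\partial_r,X_0]=e\cdot\partial_q-(De)\cdot\partial_r
$$
preserves $\mathcal J$. Direct calculation, using $\nabla^2V_4(e)e=3\nabla V_4(e)$, gives
$$
(\operatorname{ad}Y)^3X_0=-6T\,\nabla V_4(e)\cdot\partial_r,\qquad Y^2X_0^2(e^{\mathsf T}\tilde q)=-6T^2\,\nabla V_4(e)^{\mathsf T}\tilde q.
$$
Thus $\nabla V_4(e)\in\mathcal V$, and $\mathcal V$ is the whole space by irreducibility. It follows that $\tilde q$ and $\tilde r=T^{-1}X_0\tilde q$ vanish at the given point.

**Boundedness.** Consider forced responses with bounded $u$ and $p\in P$. Integrating the time derivatives of $\frac12|r|^2+V$ and of $q^{\mathsf T}r$ over one period gives
$$
T\!\int r^{\mathsf T}Dr=\int\big(u\,b_0^{\mathsf T}r+\partial_tV\big),\qquad
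T\!\int q^{\mathsf T}\nabla V=\int\big(T|r|^2-Tq^{\mathsf T}Dr+u\,b_0^{\mathsf T}q\big).
$$
Since $D$ and $V_4$ are positive definite and $\partial_tV$ is at most cubic, Young's inequality yields
$$
\|r\|_{L^2}^2\le C\big(1+\|q\|_{L^4}^3\big),\qquad \|q\|_{L^4}^4\le C\big(1+\|r\|_{L^2}^2\big).
$$
Both norms are therefore bounded. Equation (5) then bounds first $q$ and next $r$ in $H^1$, hence uniformly. This proves (B), and compactness of $\mathcal O$ follows from the Arzelà–Ascoli theorem and (5).

**Genericity.** A subspace that contains $b_0$ and is invariant under $\nabla V_4$ is, by differentiation, invariant under $\nabla^2V_4(b_0)$. Irreducibility therefore holds whenever $b_0$ is a cyclic vector of this matrix. Every symmetric matrix arises as $\nabla^2V_4(b_0)$ for some quartic form, as is seen by taking $b_0$ along a coordinate axis. Cyclicity is thus the nonvanishing of a nonzero polynomial in the coefficients of $V_4$. ∎

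The same a priori bound gives a converse to property 3 for these structures. By compactness, any forced response with $p$ close to $P$ and sufficiently small $\|u\|_\infty$ is close to a periodic orbit. Since the input is known, retaining the measured responses with small input produces no spurious branches in the limit $\delta,\varepsilon\to0$.

## 8 Conclusion

Under the conditions of Theorem 1, one experiment that starts from a stable state can approximate all nondegenerate periodic orbits in a compact set, whether or not their branches are connected. The feedback is learned along the way, and isolas are reached through responses with nonzero input. For the matched class (4), this gives a solution, to any prescribed tolerance, of the multi-dimensional continuation problem raised in [5]. The closed loop is stabilized locally at each step, and we do not claim that its steady state is independent of all initial conditions.

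The results establish what is possible in principle, and no numerical or physical experiments are reported. We give no bounds on the required amplitudes, number of harmonics, or step size. The paths constructed in Section 4 may use very large inputs, and the bound on the running time is exponential in the number of command variables. When the actuator limits are fixed, Theorem 2 still covers the component within those limits, under its own hypotheses. Finding the least forcing that connects a given isola to the main branch, and treating disturbances of fixed size, remain open.
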